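# A Short Completeness Proof for Finding *k*th Most Probable Explanations in Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kth MPE and Kth Partial MAP problems ask for the explanation of rank $k$ for given evidence in a probabilistic network, without and with intermediate nodes, respectively. Probabilities are rational and $k$ is written in binary. Kwisthout, Bodlaender and van der Gaag classified these problems as $\mathsf{FP}^{\mathsf{PP}}$-complete and $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$-complete. We give a short proof of both results, under polynomial-time one-Turing reductions, directly from the definitions of the classes. Hardness follows from one elementary lemma about medians, applied once for Kth MPE and twice for Kth Partial MAP.

## 1 Introduction

A probabilistic network used for diagnosis ranks the possible explanations of a set of observations by their probability. Since the best explanation may be only slightly ahead of its competitors, it is natural to ask for the explanation of any given rank $k$. If an explanation specifies all unobserved variables, this is the Kth MPE problem. If some unobserved variables are summed out, it is the Kth Partial MAP problem.

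For the best explanation, the decision versions of these problems are $\mathsf{NP}$-complete [1] and $\mathsf{NP}^{\mathsf{PP}}$-complete [2]. For arbitrary $k$, Kwisthout, Bodlaender and van der Gaag [3], following Kwisthout [4], obtained completeness for $\mathsf{FP}^{\mathsf{PP}}$ and $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$. Their proof starts from two other completeness theorems: Toda's theorem for Kth Sat [5], and a theorem for KthNumSat whose proof is deferred to [6]. It then uses modified versions of these problems, graded prior probabilities, and a subnetwork that adds a lexicographic rank to a count. The second reduction also uses a probability interval to filter out unwanted explanations.

In this paper, we replace this chain of arguments, including the two imported theorems, by two observations.

1. The answers to a sequence of adaptive majority queries can be read from the median of an easily recognised set.
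2. The median of a set of odd size is the element most likely to lie between two random elements of the set.

The first observation settles Kth MPE. The second lets a network single out a median by summing over intermediate nodes, which accounts for the additional $\mathsf{PP}$ oracle in Kth Partial MAP. Both networks are just Boolean circuits with uniformly random inputs, and the only outside fact we use is that polynomial-time algorithms can be compiled into circuits. As no interval is needed, the second reduction applies to the bounded and unbounded problems alike.

Several ingredients have earlier sources. That medians capture adaptive counting queries is due to Toda [5]. Our Lemma 2 is a relativised form of his result, which we prove in full but do not claim as new; see also Vollmer and Wagner [7] on median operators. Writing oracle answers as the successive digits of a number goes back to Krentel [8]. Replacing an inner $\mathsf{PP}$ oracle by a guessed transcript that is checked by an exact count goes back to Torán [9], and turning an exact count into the maximum of a quadratic is also a known device; see Monniaux [10]. The simulation of logical gates by network nodes is standard [2,3]. Our contribution is the short route, in which one median construction handles both oracles.

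Section 2 gives the definitions and two lemmas. Sections 3 and 4 treat the two problems, and Section 5 contains closing remarks.

## 2 Definitions

Throughout, binary strings of a fixed length are identified with the numbers they represent, so lexicographic and numerical order coincide. The *median* $\operatorname{med} S$ of a set of $2k-1$ numbers is its $k$th largest element.

### 2.1 Probabilistic Networks

A probabilistic network $\mathcal B$ is a directed acyclic graph whose nodes $V_1,V_2,\dots$ are variables with finite domains. Each node has a table of rational probabilities $\Pr(V_i\mid\pi(V_i))$, conditional on its parents $\pi(V_i)$. The probability of an assignment to all nodes is the product of the table entries that it selects.

The nodes are divided into evidence nodes $\mathbf E$, with observed values $\mathbf e$, intermediate nodes $\mathbf I$, and explanation nodes $\mathbf M$. An *explanation* is an assignment $\mathbf m$ to $\mathbf M$. Explanations are ranked by decreasing $\Pr(\mathbf m,\mathbf e)$, which is the order of decreasing $\Pr(\mathbf m\mid\mathbf e)$ whenever the latter is defined. As in [3], ties are resolved in descending order of binary representation, with the first node most significant. A remark in Section 4 shows that hardness does not depend on this rule.

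### 2.2 The *k*th Most Probable Explanation Problems

In each problem below, $k\ge1$ is given in binary, and the output is $\perp$ if there are fewer than $k$ eligible explanations.

**Kth Partial MAP**
*Instance:* A network $\mathcal B$ with node sets $\mathbf E,\mathbf I,\mathbf M$; evidence $\mathbf e$; a number $k$.
*Output:* The explanation of rank $k$.

**Kth MPE** is the special case $\mathbf I=\emptyset$.

**Bounded Kth Partial MAP**
*Instance:* As for Kth Partial MAP, together with rationals $0\le a\le b\le1$.
*Output:* The explanation $\mathbf m$ of rank $k$ among those with $a\le\Pr(\mathbf m,\mathbf e)\le b$, together with $\Pr(\mathbf m,\mathbf e)$.

### 2.3 Complexity Classes and Medians

Let $A$ be an oracle. A language $L$ is in $\mathsf{PP}^A$ if there are a polynomial $p$ and a predicate $R\in\mathsf P^A$ such that $u\in L$ exactly when $R(u,w)$ holds for more than half of the strings $w\in\{0,1\}^{p(|u|)}$. Appending ignored bits to $w$ does not affect this condition. The class $\mathsf{FP}^{\mathsf{PP}^A}$ consists of the functions computable in polynomial time with an oracle from $\mathsf{PP}^A$. Taking $A=\emptyset$ gives $\mathsf{FP}^{\mathsf{PP}}$, and taking the union over $A\in\mathsf{PP}$ gives $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$.

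As in [3], hardness refers to *one-Turing reductions*: $f$ reduces to $F$ if $f(x)=\tau_1(x,F(\tau_2(x)))$ for some $\tau_1,\tau_2\in\mathsf{FP}$.

A *$\mathsf P^A$-family* assigns to each string $x$ a set $S_x\subseteq\{0,1\}^{r(|x|)}$, where $r$ is a polynomial and the relation $s\in S_x$ is in $\mathsf P^A$. Our upper bounds use the familiar binary search.

**Lemma 1.** *For a $\mathsf P^A$-family, the size $|S_x|$ and the $k$th largest element of $S_x$ (or $\perp$) can be computed from $x$ and $k$ in $\mathsf{FP}^{\mathsf{PP}^A}$.*

*Proof.* Write $r=r(|x|)$. Given $x$, $t$ and $1\le j\le2^r$, consider the question whether at least $j$ elements of $S_x$ are $\ge t$. Among the pairs in $\{0,1\}\times\{0,1\}^r$, accept $(0,s)$ if $s\in S_x$ and $s\ge t$, and accept $(1,s)$ if $s\ge j-1$. The second rule accepts $2^r-j+1$ pairs, so a majority is accepted exactly when the answer is yes. The question is therefore in $\mathsf{PP}^A$. Binary search on $j$ with $t=0$ finds $|S_x|$. If $k\le|S_x|$, binary search on $t$ with $j=k$ finds the $k$th largest element. □

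Our lower bounds use a converse.

**Lemma 2.** *For every $f\in\mathsf{FP}^{\mathsf{PP}^A}$ there are a $\mathsf P^A$-family $(S_x)$ and a function $h\in\mathsf{FP}$ such that*

$$|S_x|=2k-1\qquad\text{and}\qquad f(x)=h(x,\operatorname{med}S_x),$$

*where $k$ depends only on $|x|$ and is computable from $x$ in polynomial time.*

*Proof.* Take a polynomial-time machine for $f$ whose oracle $L\in\mathsf{PP}^A$ is defined by the predicate $R$. Using a clock and dummy queries, we may assume that, whatever answers it receives, the machine runs in polynomial time and asks exactly $q=q(|x|)\ge1$ queries. Using ignored bits, we may assume that for all these queries $w$ ranges over $\{0,\dots,N-1\}$, where $N=2^{p(|x|)}$. Here $p$ and $q$ are polynomials.

For a query $u$, let $c(u)$ be the number of $w$ with $R(u,w)$, so that $u\in L$ if and only if $c(u)>N/2$. Define a set of *digits*, each of $p(|x|)+2$ bits, by

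$$D(u)=\{w:\neg R(u,w)\}\ \cup\ \{N,N+1,\dots,2N\}\ \cup\ \{3N+w:R(u,w)\}.$$

The three parts are listed in increasing order and have sizes $N-c(u)$, $N+1$ and $c(u)$. The digit $N+c(u)$ lies in the middle part and has $(N-c(u))+c(u)=N$ elements below it. Hence

$$|D(u)|=2N+1,\qquad \operatorname{med}D(u)=N+c(u).$$

Read any digit $d$ as the answer *yes* if $d>3N/2$, and as *no* otherwise. The median of $D(u)$ then reads as the correct answer to $u$.

Let $S_x$ consist of the strings $d_1\cdots d_q$ with $d_i\in D(u_i)$ for all $i$, where $u_i$ is the query that the machine asks on input $x$ after receiving the answers read from $d_1,\dots,d_{i-1}$. Membership is tested by running the machine and evaluating $R$ at most once per digit, so this is a $\mathsf P^A$-family. Each digit has $2N+1$ choices regardless of the earlier ones. Thus $|S_x|=(2N+1)^q$, which is odd and determines $k$.

Let $s^*$ be obtained by choosing the median digit at every step. Of the elements of $S_x$ that first differ from $s^*$ in digit $i$, exactly $N(2N+1)^{q-i}$ are smaller than $s^*$, and equally many are larger. So $s^*=\operatorname{med}S_x$. Every digit of $s^*$ answers its query correctly. We can therefore let $h(x,s)$ be the output of the machine on $x$ when its answers are read from $s$. □

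For example, if $N=4$ and $R(u,w)$ holds for $w=0,2,3$, then $D(u)=\{1,4,5,6,7,8,12,14,15\}$. The median is $7=4+3$, which reads as *yes*.

## 3 Complexity of Kth MPE

Both reductions use the following construction. Given a polynomial-time test and an input length in unary, one can build in polynomial time a Boolean circuit $C$, with fan-in at most two, that performs the test on inputs of that length [11]. The network $\mathcal B_C$ has a uniformly distributed binary root for each input bit. For each gate it has a node that computes the gate deterministically from its parents. The roots are numbered first, in the order of the input bits. The evidence $\mathbf e$ is that the output gate has value 1.

If $C$ has $n$ input bits, the network has the following property.

> (∗) Each input accepted by $C$ extends to exactly one assignment to all nodes that agrees with $\mathbf e$ and has probability $2^{-n}$. All other assignments agreeing with $\mathbf e$ have probability 0.

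**Theorem 1.** *Kth MPE is $\mathsf{FP}^{\mathsf{PP}}$-complete under one-Turing reductions.*

*Proof.* For membership, let $\Delta$ be the product of the denominators of all table entries. It has polynomially many bits, and $W(\mathbf m)=\Delta\cdot\Pr(\mathbf m,\mathbf e)$ is an integer between 0 and $\Delta$. The *key* of $\mathbf m$ is $W(\mathbf m)$ followed by the binary representation of $\mathbf m$, both padded with leading zeros to fixed lengths. The explanation of rank $k$ is the one with the $k$th largest key. Since $\mathbf I=\emptyset$, the probability $\Pr(\mathbf m,\mathbf e)$ is a single product of table entries. The keys thus form a $\mathsf P$-family, and Lemma 1 applies.

For hardness, let $f\in\mathsf{FP}^{\mathsf{PP}}$, and take $S_x$, $k$ and $h$ from Lemma 2 with $A=\emptyset$. Given $x$, build a circuit $C$ that accepts exactly $S_x$, and let all non-evidence nodes of $\mathcal B_C$ be explanation nodes. By (∗), the explanations of positive probability correspond one-to-one to the elements of $S_x$ and are equally probable. They are therefore ranked in descending order of these elements. The explanation of rank $k$ assigns $\operatorname{med}S_x$ to the roots, and $h$ recovers $f(x)$. □

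## 4 Complexity of Kth Partial MAP

For $f\in\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$, the test $s\in S_x$ itself requires a $\mathsf{PP}$ oracle. By Lemma 2, its outcome can be read from the median of a second set $T$. We include a candidate $t$ for that median in the explanation, and let the network count the pairs $y,z\in T$ with $y\le t\le z$. In a set of five elements, for example, these counts are $5,8,9,8,5$, so the median comes out on top.

**Theorem 2.** *Kth Partial MAP and Bounded Kth Partial MAP are $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$-complete under one-Turing reductions.*

*Proof.* The unbounded problem reduces to the bounded one by setting $a=0$ and $b=1$. It suffices to prove membership for the bounded problem and hardness for the unbounded one.

For membership, define $\Delta$, $W$ and the keys as before. Now $W(\mathbf m)$ is the number of pairs $(\mathbf i,j)$, where $\mathbf i$ is an assignment to $\mathbf I$ and $j$ is an integer with $0\le j<\Delta\cdot\Pr(\mathbf m,\mathbf i,\mathbf e)$. These pairs form a $\mathsf P$-family indexed by the instance and $\mathbf m$. By Lemma 1, $W$ is computable in polynomial time with a fixed oracle $A\in\mathsf{PP}$. The keys of the explanations with $a\le W(\mathbf m)/\Delta\le b$ therefore form a $\mathsf P^A$-family. A second use of Lemma 1 finds the $k$th largest key, if there is one, and this key gives both the explanation and its probability.

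For hardness, let $f\in\mathsf{FP}^{\mathsf{PP}^A}$ with $A\in\mathsf{PP}$, and take $S_x$, $k$ and $h$ from Lemma 2. The characteristic function of the relation $s\in S_x$ is in $\mathsf{FP}^{\mathsf{PP}}$. Applying Lemma 2 to this function, with the empty oracle, gives a $\mathsf P$-family $(T_{x,s})$ and a function $g\in\mathsf{FP}$ such that

$$|T_{x,s}|=2l-1,\qquad s\in S_x\iff g(x,s,\operatorname{med}T_{x,s})=1. \tag{1}$$

Fix $x$, and let $s$ range over $\{0,1\}^{r(|x|)}$. We encode pairs so that the length of $(x,s)$ depends only on $|x|$ and $|s|$. Then neither $l$ nor the length of the strings in $T_{x,s}$ depends on $s$.

Build a circuit $C$ that accepts $(s,t,y,z)$ if and only if

$$t,y,z\in T_{x,s},\qquad y\le t\le z,\qquad g(x,s,t)=1.$$

This is a polynomial-time test without an oracle. In $\mathcal B_C$, let the roots for $s$ and $t$ be the explanation nodes, and let all other non-evidence nodes be intermediate.

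By (∗), $\Pr(s,t,\mathbf e)$ is proportional to the number of pairs $(y,z)$ for which $C$ accepts. This number is 0 unless $t\in T_{x,s}$ and $g(x,s,t)=1$. In that case, if $t$ is the $j$th largest element of $T_{x,s}$, there are $j$ choices for $z$ and $2l-j$ choices for $y$, which gives

$$j(2l-j)=l^2-(l-j)^2 .$$

The number of pairs is thus at most $l^2$. By (1), it equals $l^2$ exactly when $t=\operatorname{med}T_{x,s}$ and $s\in S_x$.

Consequently, the most probable explanations are the pairs $(s,\operatorname{med}T_{x,s})$, one for each $s\in S_x$. Being equally probable, they are ranked in descending order of $s$. The explanation of rank $k$ has $s=\operatorname{med}S_x$, and $h$ recovers $f(x)$. □

This completes the proof of the main results. We add two by-products.

*Remark.* Hardness holds under any rule for resolving ties. Put $\varepsilon=1/l^2$, taking $l=1$ for Theorem 1, and give the root for the $i$th bit $s_i$ of $s$ prior odds $\rho_i=1+\varepsilon3^{-i}$ in favour of 1. These priors have polynomially many bits. Up to a common constant, the change multiplies the probability of each explanation by $\prod_i\rho_i^{s_i}$. For every $i\ge0$,

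$$\prod_{j>i}\rho_j\le\exp(\varepsilon3^{-i}/2)<1+\varepsilon3^{-i}.$$

The cases $i\ge1$ show that the multiplier increases strictly with $s$, and the case $i=0$ shows that it lies in $[1,1+\varepsilon)$. Since $(l^2-1)(1+\varepsilon)<l^2$, the first $|S_x|$ explanations keep their ranks, and none of them is now tied with any other explanation.

The same networks yield the results of [3] for $k=1$.

**Proposition 1.** *With $k$ fixed to 1, Kth MPE is $\mathsf{FP}^{\mathsf{NP}}$-complete, and both versions of Kth Partial MAP are $\mathsf{FP}^{\mathsf{NP}^{\mathsf{PP}}}$-complete, under one-Turing reductions.*

*Proof.* Finding the largest key requires only the questions of Lemma 1 with $j=1$, which are in $\mathsf{NP}^A$. This gives membership.

For hardness we follow Krentel [8]. Let $f\in\mathsf{FP}^{\mathsf{NP}^A}$, where now $u\in L$ if and only if some $w$ satisfies $R(u,w)$. Construct $S_x$ and $h$ as in Lemma 2, but with $D(u)=\{0\}\cup\{3N+w:R(u,w)\}$. The largest digit in $D(u)$ reads as the correct answer, so $f(x)=h(x,\max S_x)$. The networks of Theorem 1 (for $A=\emptyset$) and Theorem 2 (for $A\in\mathsf{PP}$) list $S_x$ in descending order, so their first explanation contains $\max S_x$. □

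## 5 Conclusion

We have derived the completeness of Kth MPE for $\mathsf{FP}^{\mathsf{PP}}$, and of Kth Partial MAP for $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$, without passing through other complete problems. The proof gives each $\mathsf{PP}$ oracle a concrete role. Each is replaced by a median: the outer median is selected by the rank $k$, and the inner one by summation over the intermediate nodes. The hard instances need only binary variables, at most two parents per node, and a single evidence node. They do use exponentially large values of $k$, and we have not addressed the question raised in [3] of the exact complexity for polynomially bounded $k$.
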